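\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{What does it cost to use unlabeled data safely?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

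\begin{abstract}
Unlabeled data can improve the minimax rate of a classification problem when an assumption ties the labeling to the marginal. We ask whether a learner can keep this gain if it must also work when the assumption is false, and answer the question for VC classes. Suppose that, under the assumption, the class contains a Bayes classifier. We show that certifying a semi-supervised solution then takes essentially as many labels as supervised learning. Next, a learner whose outputs lie in a fixed VC class can improve a supervised rate of $1/\sqrt{\ell}$ by a factor $\Gamma$ only by losing a factor $\sqrt{\log\Gamma}$ in the worst case, and this loss suffices. The loss can disappear when unlabeled data is used to build new classifiers: on one fixed problem the rate changes from $1/\sqrt{\ell}$ to $e^{-c\ell}$, while the worst case stays $O(1/\sqrt{\ell})$. A single inequality, tight up to a constant, relates the gain, the worst case and the VC dimension of the learner's outputs.
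\end{abstract}

\section{Introduction}

This paper studies semi-supervised learning (SSL) under an assumption that may be wrong. \citet{gopfert} set a demanding standard for showing that SSL beats supervised learning (SL). The set of distributions is fixed, the unlabeled sample size is a function of the number $\ell$ of labels, and the minimax rate has to change. They meet this standard with a simple device. The marginal encodes the labeling, and the code is hard to read only when a misreading is cheap. Their learner trusts the code, so its excess risk is constant if the labels do not follow it. They do not consider that case.

That false assumptions can make unlabeled data harmful is well documented \citep{cozman}, and preventing this harm is known as \emph{safe} SSL \citep{lizhou,loog,krijthe}. The survey of \citet{mey} identifies unverified assumptions as the main bottleneck of the field. Its closing discussion raises two questions. Does checking an assumption use as many labels as learning without it? And is a check needed at all? The questions are posed informally. We make them precise for classes of finite VC dimension and answer both. Our negative answers cover all \emph{well-specified} assumptions, meaning those under which the class contains a Bayes classifier, and we show that this restriction is necessary.

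The first way to guard against a false assumption is \emph{safety via certification}: the learner returns a classifier only if it can vouch for it. We show that whenever this is possible with $m$ labels, empirical risk minimization (ERM) reaches the same accuracy $\eps$ with $m+1/\eps$ labels, up to the VC dimension and a logarithmic factor. At the rate $1/\sqrt{\ell}$ the logarithm is absent.

The second way is \emph{safety via fallback}: the learner keeps its semi-supervised solution unless the labels speak strongly against it. This retains a gain of a factor $\Gamma$ over the rate $1/\sqrt\ell$ and multiplies the worst-case rate by $\sqrt{\log\Gamma}$. We prove that no learner with outputs in a fixed VC class does better, on any well-specified problem with SL rate $1/\sqrt\ell$. A polynomial gain thus costs a factor $\sqrt{\log\ell}$, and an exponential gain costs uniform consistency.

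The third way is \emph{safety via new classifiers}. Here we use the device of \citet{gopfert} to encode \emph{where} the informative labels are. The resulting learner tests nothing. It has excess risk at most $\sqrt{3/\ell}$ on every distribution, and it is arbitrarily fast on a fixed problem with SL rate $1/\sqrt\ell$.

\Cref{sec:defs} defines safety and reviews earlier work. \Cref{sec:cost} contains the lower bounds and the fallback rule. \Cref{sec:examples} contrasts an unsafe rate change with a safe one, and \cref{sec:tight} shows that our main inequality is tight. We close with a discussion in \cref{sec:discussion}. Longer proofs are in the appendices.

\section{Safe semi-supervised rates}\label{sec:defs}

\subsection{Notation}

A distribution $P$ on $\X\times\{-1,1\}$ is given by its marginal $P_X$ and its labeling function $\theta(x)=\E[Y\mid X=x]$. Inner products and norms are those of $L^2(P_X)$. For classifiers $f,g:\X\to\{-1,1\}$ we write
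\[
R_P(f):=P(f(X)\ne Y)=\tfrac12\bigl(1-\langle\theta,f\rangle\bigr),\qquad \dist(f,g):=P_X(f\ne g).
\]
The hypothesis class $\Hc$ has VC dimension $d$, with $1\le d<\infty$. The excess risk of $f$ is $e_P(f):=(R_P(f)-\inf_{h\in\Hc}R_P(h))_+$. Logarithms are natural, $c$ and $C$ are positive constants that may change from line to line, and the usual measurability conditions are assumed.

A supervised learner receives $\ell$ labeled examples. A semi-supervised learner also receives $u=u(\ell)$ unlabeled ones. Learners may be randomized and may return classifiers outside $\Hc$. The expected excess risk of a learner $A$ is denoted by $\Ex_\ell(A,P)$. Our lower bounds for SSL hold even if the learner knows $P_X$. The learners that we construct use finite unlabeled samples.

An \emph{assumption} is a set $\Pn$ of distributions. Its supervised minimax risk is
\[
L(\ell):=\inf_{A\text{ supervised}}\ \sup_{P\in\Pn}\Ex_\ell(A,P),
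\]
and the order of $L(\ell)$ is the \emph{SL rate}. The supervised learner in this definition may rely on $\Pn$ without reservation. We call $\Pn$ \emph{well-specified} if for each $P\in\Pn$ some $h^*\in\Hc$ satisfies $h^*\theta=|\theta|$ almost surely. In that case
\begin{equation}\label{eq:excess}
e_P(f)=\E\bigl[\,|\theta(X)|\,\one\{f(X)\ne h^*(X)\}\bigr]\qquad\text{for every classifier } f.
\end{equation}

\subsection{Concepts of safety}

We judge a check of the assumption by its purpose. It should pass when the assumption holds, and it should rarely let a bad classifier through.

\begin{definition}[Certifier]
An \emph{$\eps$-certifier} for $\Pn$ receives the marginal and $m$ labeled examples. It returns a classifier or abstains. Under every $P\in\Pn$ it abstains with probability at most $1/10$. Under every distribution $Q$, it returns a classifier $f$ with $e_Q(f)>\eps$ with probability at most $1/10$.
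\end{definition}

A weaker demand is that the learner keep the guarantee that ERM has without any assumption.

\begin{definition}[Safe learner]
A learner $A$ is \emph{$s$-safe} at sample size $\ell$ if $\Ex_\ell(A,Q)\le s$ for every distribution $Q$. It is \emph{safe} if this holds with $s=O(1/\sqrt\ell)$.
\end{definition}

A learner that is never worse than ERM in expectation is safe, so our lower bounds apply to that stronger notion too. The price of safety will depend on the following quantity.

\begin{definition}[Output dimension]
The \emph{output dimension} of $A$ at sample size $\ell$ is the smallest VC dimension of a class $\Gc\supseteq\Hc$ that contains all outputs of $A$, over all marginals and all samples with $\ell$ labels.
\end{definition}

A proper learner has output dimension $d$. This includes learners that prune $\Hc$ by compatibility with the marginal and choose among the remaining hypotheses \citep{balcanblum}. Learners that return linear or quadratic decision rules in a fixed feature space of finite dimension have bounded output dimension.

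\subsection{Related work}

\citet{loog} constructs semi-supervised estimators that are never worse than the supervised one in training-set likelihood. \citet{lizhou} prove safety for a support vector machine under a low-density assumption. The closest negative result is that of \citet{krijthe}. For decreasing margin-based losses, they rule out an improvement that holds for every labeling of a given unlabeled sample. These results concern a fixed sample and do not address rates. The closest positive result on rates is due to \citet{azizyan}, who use validation to adapt to the failure of a semi-supervised smoothness assumption. The cost of validation is negligible next to their nonparametric rates. For VC classes it is not, and we know of no earlier result that determines whether it must be paid.

Our lower bounds belong to the study of superefficiency \citep{lecam}. For a pair of distributions, a logarithmic price of this kind is classical \citep{brownlow}, and \citet{evendar} find it in prediction with expert advice. An arbitrary assumption need not supply a suitable pair, as \cref{ex:safe} shows. Our contribution is to derive the price from the supervised minimax risk alone and to identify when it disappears.

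The gap between finding a good classifier and verifying it was studied in active learning by \citet{bhv}. \citet{rv} and \citet{dughmi} study guarantees certified from properties of the marginal, whereas our assumptions concern the joint distribution.

Several of our tools are borrowed. Perturbing the labels under a fixed marginal is the argument of \citet[Theorem 2]{gopfert}. The squaring effect of a majority of three is used by \citet{adenali}. Our supervised learner is a tournament in the style of \citet{birge}. The tightness proof uses the second moment method \citep{ingster} and a hidden hyperplane over a finite field, similar to the hidden line of \citet{feldman}.

\section{When is safety expensive?}\label{sec:cost}

\subsection{No cheap certificates}

If an assumption could be checked with few labels, safety would come at little cost. The next theorem shows that such a check exists only for problems that ERM already solves quickly.

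\begin{theorem}\label{thm:cert}
Let $\Pn$ be well-specified and $0<\eps\le1$. Suppose that $\Pn$ has an $\eps$-certifier with $m$ labels, and put $\delta=\min\{1,\eps+m\eps^2\}$. Then ERM over $\Hc$ has expected excess risk at most $\eps$ on every $P\in\Pn$ as soon as
\[
\ell\ge C\,d\,\delta\log(e/\delta)/\eps^2,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The full argument is in \cref{app:lower}. Suppose that a nearly optimal hypothesis is far from $h^*$. Then a small change of the labels can make either of the two clearly better, and the certifier cannot detect the change. So all nearly optimal hypotheses are close to $h^*$, which makes ERM fast.
\end{proof}

In particular, $O(d(m+1/\eps)\log(e/\eps))$ labels suffice for SL. If SL needs $\Omega(1/\eps^2)$ labels, then $\delta$ is bounded away from zero and so $m=\Omega(1/\eps^2)$.

\subsection{Why the outputs matter}

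A safe learner does not have to certify its fast rate, so \cref{thm:cert} leaves room for safe gains. Our main result limits them.

\begin{theorem}\label{thm:main}
Let $\Pn$ be well-specified. Let $A$ be $s$-safe with output dimension $D$ at sample size $\ell$, and let $0<r\le\min\{s,L(\ell)\}$. If $\sup_{P\in\Pn}\Ex_\ell(A,P)\le r/\Gamma$ for some $\Gamma\ge25$, then
\begin{equation}\label{eq:main}
\ell r^2\le C\,D\,\delta\log\frac e\delta,\qquad\text{where}\quad \delta=\min\Bigl\{1,\ s+\frac{\ell s^2}{\log\Gamma}\Bigr\}
\end{equation}
and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We describe the two steps here and carry them out in \cref{app:lower}. First, if a safe learner does very well at $P$, then every hypothesis with excess risk at most $s$ can be \emph{repaired}. Changing it on a set of mass $O(\delta)$ gives a classifier with small excess risk, and this classifier is a majority of three possible outputs of $A$ (\cref{lem:repair}). Second, a supervised learner can recognize a poor hypothesis by finding its repair. The comparison has variance $O(\delta)$ and ranges over a class of dimension $O(D)$. If \eqref{eq:main} failed, this learner would beat $L(\ell)$.
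\end{proof}

We say that $\Pn$ is \emph{closed under label noise} if replacing $\theta$ by $\lambda\theta$ preserves membership for every $\lambda\in(0,1]$. This is the case for any assumption that involves only the marginal and the Bayes classifier.

\begin{corollary}\label{cor:price}
Let $\Pn$ be well-specified. Let $A$ be $s(\ell)$-safe, with expected excess risk at most $1/(\Gamma(\ell)\sqrt\ell)$ on $\Pn$, where $\Gamma(\ell)\to\infty$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The SL rate is $1/\sqrt\ell$ and $A$ has bounded output dimension.
\item[(b)] $\Pn$ is closed under label noise, and $e_P(h)>0$ for some $P\in\Pn$ and $h\in\Hc$.
\end{enumerate}
Then $s(\ell)=\Omega\bigl(\min\{1,\sqrt{\log\Gamma(\ell)/\ell}\}\bigr)$. In particular, $A$ is not safe.
\end{corollary}

\begin{proof}
Put $s'=\max\{s,1/\sqrt\ell\}$ and let $\ell$ be large. It suffices to bound $s'+\ell s'^2/\log\Gamma$ away from zero. This gives the claimed bound for $s'$, and since that bound eventually exceeds $1/\sqrt\ell$, we then have $s'=s$.

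In case (a), apply \cref{thm:main} with $s'$, $r=c/\sqrt\ell$ and gain $\sqrt\Gamma$.

In case (b), let $e_0=e_P(h)$ and let $P'\in\Pn$ result from scaling $\theta$ by $\lambda=1/\sqrt\ell$. By Markov's inequality, \cref{lem:repair} applies to $P'$ with $s'$, $\eps=\lambda e_0/3$ and $\beta=\Gamma^{-1/2}$. It gives a classifier $f$ with $e_{P'}(f)\le\lambda e_0/2$ and $\dist(f,h)\le804(s'+\ell s'^2/\log\Gamma)$. By \eqref{eq:excess}, $\lambda e_0=e_{P'}(h)\le e_{P'}(f)+\lambda\dist(f,h)$. Hence $\dist(f,h)\ge e_0/2$.
\end{proof}

Ordinary hold-out validation with a suitable threshold attains this price.

\begin{proposition}\label{prop:fallback}
For every learner $A$ with $\ell$ labels and every $\Gamma\ge1$ there is a learner $A'$ with $2\ell$ labels, and no larger output dimension, that is $C\sqrt{(d+\log\Gamma)/\ell}$-safe and satisfies
\[
\Ex_{2\ell}(A',P)\le\Ex_\ell(A,P)+\frac C\Gamma\sqrt{\frac d\ell}\qquad\text{for every }P.
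\]
\end{proposition}

\begin{proof}
Run $A$ with the first $\ell$ labels to get $f$. On the remaining ones, compute an empirical risk minimizer $\hat h\in\Hc$. Return $f$, unless its empirical risk exceeds that of $\hat h$ by more than $\tau=C\sqrt{(d+\log\Gamma)/\ell}$, in which case return $\hat h$.

Let $W$ be the largest estimation error of a risk difference within $\Hc\cup\{f\}$. By \cref{lem:dev}(i), $\E W^2\le Cd/\ell$ and $\Pr(W>\tau)\le\Gamma^{-2}$. The output always has excess risk at most $\tau+W$, which gives safety. If $W\le\tau$, then $\hat h$ is returned only when it is better than $f$. Also $e_P(\hat h)\le W$. So the excess risk is at most $e_P(f)+W\one\{W>\tau\}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Encoding the labeling -- an unsafe and a safe example}\label{sec:examples}

We start from the rate change of \citet[Example 3]{gopfert}.

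\begin{example}\label{ex:two}
The domain has two points, $\Hc$ contains all classifiers, and $\Pn$ is defined by $P(Y=1\mid x)=P_X(x)$.
\end{example}

They show that the SL rate is $1/\sqrt\ell$ and that SSL attains $1/\sqrt{\ell+u}$. On two points every learner has output dimension two, so \cref{cor:price} applies to all learners. Reaching the rate $1/\ell$ forces a worst case of order $\sqrt{\log\ell/\ell}$. Reaching $e^{-c\ell}$ forces a worst case that does not tend to zero.

The proof of \cref{thm:main} indicates how to avoid this. The excess risk of a wrong hypothesis should sit on a small set, and there should be too many candidates for that set for a supervised learner to find it. We let the marginal reveal the set. As in \cref{ex:two}, the stakes decrease as the marginal becomes harder to read.

\begin{example}\label{ex:safe}
Let $\X$ be a disjoint union of blocks $\X_n$, $n\ge8$, with $|\X_n|=n^4$. Let $\Hc$ consist of the two constant classifiers. For each $n$, each $S\subseteq\X_n$ of size $n^3$ and each $b\in\{-1,1\}$, let $\Pn$ contain the distribution on $\X_n$ with
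\[
\theta=b\,\one_S,\qquad P_X(x)\ \propto\ 2+\theta(x).
\]
\end{example}

The constant $b$ is a Bayes classifier, so $\Pn$ is well-specified.

\begin{theorem}\label{thm:safe}
The SL rate of \cref{ex:safe} is $1/\sqrt\ell$. For every $u\ge2$ there is a $\sqrt{3/\ell}$-safe learner with $u$ unlabeled examples whose expected excess risk on $\Pn$ is at most $C(\log u/u)^{1/4}$.
\end{theorem}

\begin{proof}
The learner reads an estimate $\hat\theta:\X\to\{-1,0,1\}$ from the unlabeled frequencies. It then takes a majority vote of the labels on each level set of $\hat\theta$, breaking ties by $\hat\theta$. This is ERM over at most eight classifiers that include $\Hc$, so it is safe whatever $\hat\theta$ is. If $\hat\theta=\theta$, it has no excess risk. The estimate is unreliable only when $n^4$ is at least of order $u/\log u$, and then every classifier has excess risk $O(1/n)$. A supervised learner on a block with $n\approx10\sqrt\ell$ sees no point twice and cannot determine $b$. \Cref{app:examples} has the calculations.
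\end{proof}

Thus $u=\ell^5$ gives a safe rate $o(1/\ell)$, and $u=\lceil e^\ell\rceil$ gives a safe exponential rate. By \cref{thm:cert}, these accuracies cannot be certified with $O(\ell)$ labels. An assumption can therefore be used safely without being checked.

Our last example shows that \cref{thm:cert,thm:main} need well-specification. It uses deterministic labels, whose role in agnostic learning was studied by \citet{bu}.

\begin{example}\label{ex:mis}
Use blocks of size $n^6$ for even $n\ge8$, and the same $\Hc$. A set $S$ consisting of a quarter of the block has label $1$, and the rest has label $-1$. The marginal is uniform on each part and gives $S$ mass $1/2+b/n$. Let $\Pn$ contain these distributions for all $n$, $S$ and $b\in\{-1,1\}$.
\end{example}

The SL rate is again $1/\sqrt\ell$. Yet there is an $\eps$-certifier with $O(1/\eps)$ labels, and a safe \emph{proper} learner is arbitrarily fast (\cref{app:examples}). The reason is that a single label can refute a deterministic labeling read from the marginal.

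\section{The exact trade-off}\label{sec:tight}

\Cref{ex:two,ex:safe} are two extremes. Inequality \eqref{eq:main} also describes the cases between them, including its logarithmic factor. The problem in the next theorem depends on $\ell$, since the inequality concerns a single sample size.

\begin{theorem}\label{thm:tight}
There is an absolute constant $c>0$ with the following property. Let $D\ge7$, $\Gamma\ge25$ and $4/\sqrt\ell\le s\le1$, and define $\delta$ as in \eqref{eq:main}. Let $r>0$ satisfy
\[
\ell r^2\le c\min\{1,\ D\delta\log(e/\delta)\}.
\]
Then there is a well-specified problem with $|\Hc|=2$ and $L(\ell)\ge r$ on which an $s$-safe learner, with output dimension at most $D$ and a finite unlabeled sample, has expected excess risk at most $r/\Gamma$.
\end{theorem}

\begin{proof}
We replace the set $S$ of \cref{ex:safe} by a hyperplane of mass $\Theta(\delta)$ in a space of dimension $\Theta(D)$ over a finite field. There are enough hyperplanes to hide the bias of the labels from a supervised learner. A learner that knows the hyperplane can monitor the labels on it with variance $O(\delta)$. See \cref{app:tight}.
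\end{proof}

A restriction of the form $\ell r^2\le c$ is unavoidable here, because $L(\ell)\le1/\sqrt\ell$ for two hypotheses.

\subsection{How many new classifiers are needed?}

Fix a safety level $s=\sigma/\sqrt\ell$ with a constant $\sigma\ge4$. Then $\delta$ is of order $1/k$, where $k=\min\{\log\Gamma,\sqrt\ell\}$.

If the SL risk is of order $1/\sqrt\ell$, a safe gain $\Gamma$ requires output dimension $\Omega(k/\log k)$ on every well-specified problem, and this order suffices on some. For a change from $1/\sqrt\ell$ to $1/\ell$, the threshold is $\log\ell/\log\log\ell$.

Suppose instead that the output dimension is bounded and the SL risk is $\ell^{-a}$. For $1/2<a<3/4$, the largest safe gain over all well-specified problems satisfies $\log\Gamma=\Theta(\ell^{2a-1}\log\ell)$. For $a\ge3/4$ and large $\ell$, the gain has no upper bound.

\section{Discussion}\label{sec:discussion}

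For well-specified problems with SL rate $1/\sqrt\ell$, unlabeled data cannot safely change the rate by helping to choose within a fixed VC class. It can do so by proposing new classifiers, even when the resulting accuracy cannot be certified.

Our safe examples are constructed for the purpose, and we do not know whether common representation learning methods gain in the same way on natural problems. Our positive results preserve the worst-case rate of ERM. We do not claim that they dominate ERM on every distribution. Finally, \cref{ex:mis} shows that misspecified assumptions behave differently, and a trade-off for them remains to be found.

\begin{thebibliography}{99}
\bibitem[Aden-Ali et~al.(2024)]{adenali} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen and N.~Zhivotovskiy. Majority-of-three: the simplest optimal learner? \emph{COLT}, 2024.
\bibitem[Azizyan et~al.(2013)]{azizyan} M.~Azizyan, A.~Singh and L.~Wasserman. Density-sensitive semisupervised inference. \emph{Annals of Statistics}, 41, 2013.
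\bibitem[Balcan and Blum(2010)]{balcanblum} M.-F. Balcan and A.~Blum. A discriminative model for semi-supervised learning. \emph{Journal of the ACM}, 57, 2010.
\bibitem[Balcan et~al.(2010)]{bhv} M.-F. Balcan, S.~Hanneke and J.~W. Vaughan. The true sample complexity of active learning. \emph{Machine Learning}, 80, 2010.
\bibitem[Ben-David and Urner(2014)]{bu} S.~Ben-David and R.~Urner. The sample complexity of agnostic learning under deterministic labels. \emph{COLT}, 2014.
\bibitem[Birg\'e(2006)]{birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'IHP (B)}, 42, 2006.
\bibitem[Brown and Low(1996)]{brownlow} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24, 1996.
\bibitem[Cozman and Cohen(2006)]{cozman} F.~Cozman and I.~Cohen. Risks of semi-supervised learning. In \emph{Semi-Supervised Learning}, MIT Press, 2006.
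\bibitem[Dughmi and Pour(2026)]{dughmi} S.~Dughmi and A.~F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.
\bibitem[Even-Dar et~al.(2008)]{evendar} E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
\bibitem[Feldman(2017)]{feldman} V.~Feldman. A general characterization of the statistical query complexity. \emph{COLT}, 2017.
\bibitem[G\"opfert et~al.(2019)]{gopfert} C.~G\"opfert, S.~Ben-David, O.~Bousquet, S.~Gelly, I.~Tolstikhin and R.~Urner. When can unlabeled data improve the learning rate? \emph{COLT}, 2019. arXiv:1905.11866.
\bibitem[Har-Peled and Sharir(2011)]{hps} S.~Har-Peled and M.~Sharir. Relative $(p,\eps)$-approximations in geometry. \emph{Discrete and Computational Geometry}, 45, 2011.
\bibitem[Ingster and Suslina(2003)]{ingster} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
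\bibitem[Krijthe and Loog(2018)]{krijthe} J.~H. Krijthe and M.~Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. \emph{NeurIPS}, 2018. arXiv:1612.08875.
\bibitem[Le~Cam(1953)]{lecam} L.~Le~Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes estimates. \emph{University of California Publications in Statistics}, 1, 1953.
\bibitem[Li et~al.(2001)]{lls} Y.~Li, P.~M. Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.
\bibitem[Li and Zhou(2015)]{lizhou} Y.-F. Li and Z.-H. Zhou. Towards making unlabeled data never hurt. \emph{IEEE TPAMI}, 37, 2015.
\bibitem[Loog(2016)]{loog} M.~Loog. Contrastive pessimistic likelihood estimation for semi-supervised classification. \emph{IEEE TPAMI}, 38, 2016.
\bibitem[Mey and Loog(2019)]{mey} A.~Mey and M.~Loog. Improvability through semi-supervised learning: a survey of theoretical results. arXiv:1908.09574, 2019.
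\bibitem[Rubinfeld and Vasilyan(2023)]{rv} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.
\end{thebibliography}

\appendix

\section{Two tools}

\subsection{Tilting the labels}

Given $P$, let $N=\{x:|\theta(x)|\le1/2\}$. Let $h$ be a classifier and let $v:\X\to[0,1/2]$ vanish outside $N$. The \emph{tilt of $P$ towards $h$ by $v$} is the distribution $Q$ with marginal $P_X$ and labeling function $\theta+vh$. For every classifier $f$,
\begin{equation}\label{eq:tilt}
R_Q(f)-R_Q(h)=R_P(f)-R_P(h)+\langle v,\one\{f\ne h\}\rangle.
\end{equation}
Bounding the KL divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\kl(Q\|P)\le\int_N\frac{v^2}{1-\theta^2}\,dP_X\le\tfrac43\|v\|^2.
\end{equation}
The two marginals agree. Hence, for any procedure that receives the marginal and $m$ labels, the KL divergence of its output law under $Q$ from that under $P$ is at most $\frac43m\|v\|^2$.

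\subsection{Uniform deviations}

We use the following theorem of \citet{lls}, in the form given by \citet{hps}. Consider a family of sets of VC dimension at most $V\ge1$, and let $\alpha,p,\zeta\in(0,1]$. There is an absolute constant $C_0$ such that, if $\ell\ge C_0(V\log(e/p)+\log(1/\zeta))/(\alpha^2p)$, then with probability at least $1-\zeta$ every set $B$ of the family satisfies
\begin{equation}\label{eq:lls}
|\hat P(B)-P(B)|\le\alpha\max\{P(B),p\}.
\end{equation}
Hats denote empirical quantities on an i.i.d.\ sample of size $\ell$. We also use a standard consequence of Sauer's lemma: a fixed Boolean combination of classes of VC dimension at most $V$ has VC dimension $O(V)$.

For a class $\Fc$, a number $\delta\in(0,1]$ and $f,g\in\Fc$, define
\[
Z(f,g)=\hat R(f)-\hat R(g)-R_P(f)+R_P(g),\qquad w(f,g)=\sqrt{1+\dist(f,g)/\delta}.
\]
Let $W=\sup_{f,g\in\Fc}|Z(f,g)|$, and let $\hat w$ be defined like $w$ with the empirical distance.

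\begin{lemma}\label{lem:dev}
Let $\Fc$ have VC dimension at most $V\ge1$.
\begin{enumerate}
\item[(i)] $\Pr\bigl(W>C\sqrt{(V+z)/\ell}\bigr)\le e^{-z}$ for all $z\ge0$, and $\E W^2\le CV/\ell$.
\item[(ii)] Let $0<\xi\le\delta/2$ and $\ell\ge CV\delta\log(e/\delta)/\xi^2$. There is an event $\Omega$ on which $|Z|\le\xi w$ and $w/2\le\hat w\le2w$ for all pairs in $\Fc$, such that $\Pr(\Omega^c)\le\delta$ and $\E[W\one_{\Omega^c}]\le\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $B_{fg}=\{(x,y):f(x)\ne y=g(x)\}$ form a family of VC dimension $O(V)$. We have $R_P(f)-R_P(g)=P(B_{fg})-P(B_{gf})$ and $\dist(f,g)=P(B_{fg})+P(B_{gf})$. Part (i) follows from \eqref{eq:lls} with $p=1$ and integration of the tail.

For (ii), let $J=\lceil\log_2(1/\delta)\rceil$. For $0\le j\le J$, apply \eqref{eq:lls} with
\[
p_j=\min\{1,2^j\delta\},\qquad\alpha_j=\xi/\sqrt{8\delta p_j},\qquad\zeta=\delta/(J+1).
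\]
The sample size suffices because $\alpha_j^2p_j=\xi^2/(8\delta)$. Let $\Omega$ be the intersection of the $J+1$ events. For a set $B$, the smallest $p_j\ge P(B)$ is at most $2(\delta+P(B))$. So on $\Omega$,
\[
|\hat P(B)-P(B)|\le\alpha_jp_j\le\tfrac\xi2\sqrt{1+P(B)/\delta}.
\]
Risk differences and distances are therefore estimated within $\xi w$. In particular $|\hat w^2-w^2|\le\xi w/\delta\le w^2/2$. Finally, (i) gives $\E W^2\le\xi^2/\delta$, and the Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\section{Proofs of \cref{thm:cert,thm:main}}\label{app:lower}

\subsection{Certifiers}

Fix $P\in\Pn$ and $h\in\Hc$. Put $t=\max\{\eps,e_P(h)\}$, $B=N\cap\{h\ne h^*\}$ and $\Delta=P_X(B)$. We claim that $\Delta\le\max\{8t,88mt^2\}$.

Suppose $\Delta>8t$, and let $v=(4t/\Delta)\one_B$. Let $Q_1$ and $Q_2$ be the tilts of $P$ by $v$ towards $h$ and $h^*$. At each point of $B$, a classifier $f$ disagrees with exactly one of $h$ and $h^*$. So \eqref{eq:tilt} gives
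\[
e_{Q_1}(f)+e_{Q_2}(f)\ge-t+4t>2\eps.
\]
Hence, for some $i$, the event that the certifier returns a classifier with $e_{Q_i}>\eps$ has probability at least $9/20$ under $P$. Under $Q_i$ it has probability at most $1/10$. Pinsker's inequality and \eqref{eq:kl} give $2(7/20)^2\le64mt^2/(3\Delta)$, which proves the claim.

By \eqref{eq:excess}, $h$ and $h^*$ disagree outside $N$ on a set of mass at most $2t$. Thus $\dist(h,h^*)\le\min\{1,88(t+mt^2)\}\le88\delta(t/\eps)^2$, and $w(h,h^*)\le10t/\eps$.

Now apply \cref{lem:dev}(ii) with $\Fc=\Hc$ and $\xi=\eps/20$. On $\Omega$, an empirical risk minimizer $\hat h$ satisfies
\[
e_P(\hat h)\le\xi w(\hat h,h^*)\le\tfrac12\max\{\eps,e_P(\hat h)\},
\]
so $e_P(\hat h)\le\eps/2$. Since always $e_P(\hat h)\le W$, its expectation is at most $\eps/2+\xi\le\eps$. This proves \cref{thm:cert}.\qed

\subsection{Repairing a hypothesis}

\begin{lemma}\label{lem:repair}
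Let $\Hc$ contain a Bayes classifier for $P$. Let $A$ be $s$-safe at sample size $\ell$, with outputs in an arbitrary class $\Gc$. Let $0<\eps\le s$ and $0<\beta\le1/4$. Suppose that, under $P$, the output of $A$ has excess risk above $\eps$ with probability at most $\beta$. Then for every $h\in\Hc$ there is a majority vote $f$ of three members of $\Gc$ such that
\[
e_P(f)\le\frac{3\eps}2,\qquad\dist(f,h)\le402\Bigl(t+\frac{\ell t^2}{\log(1/\beta)}\Bigr),\qquad\text{where }t=\max\{s,e_P(h)\}.
\]
\end{lemma}

\begin{proof}
The set $K=\{g\in\Gc:e_P(g)\le\eps\}$ is nonempty. For $g\in K$ let $a_g=\one_N\one\{g\ne h\}$. Let $a^\circ$ be the element of least norm in the closed convex hull of these functions, and put $\Delta=\|a^\circ\|^2$. We may take $a^\circ$ to have values in $[0,1]$ and to vanish outside $N$. By minimality,
\[
\langle a^\circ,a_g\rangle\ge\Delta\qquad\text{for all }g\in K.
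\]

We first show that $\Delta\le\max\{10t,\,134\ell t^2/\log(1/\beta)\}$. Suppose $\Delta>10t$, and let $Q$ be the tilt of $P$ towards $h$ by $v=(5t/\Delta)a^\circ$. By \eqref{eq:tilt}, every $g\in K$ has $e_Q(g)\ge-t+5t\ge4s$. By safety and Markov's inequality, the output of $A$ lies outside $K$ with probability at least $3/4$ under $Q$. Under $P$ this probability is at most $\beta$. The data processing inequality and \eqref{eq:kl} give
\[
\frac{100\,\ell t^2}{3\Delta}\ge\frac34\log\frac1\beta-\log2\ge\frac14\log\frac1\beta,
\]
which is the required bound.

Next, choose a finite convex combination $a$ of the $a_g$ with $\|a\|^2\le\Delta+t$. Draw $g_1,g_2,g_3\in K$ independently according to its weights, and let $f$ be their majority. For $x\in N$, the probability that $f(x)\ne h(x)$ is at most $3a(x)^2$. So some outcome has $P_X(N\cap\{f\ne h\})\le3(\Delta+t)$. Fix such an outcome.

Wherever $f\ne h^*$, at least two of the $g_i$ differ from $h^*$. Hence \eqref{eq:excess} gives $e_P(f)\le3\eps/2$. It also gives $P_X(N^c\cap\{f\ne h\})\le2(e_P(f)+e_P(h))\le5t$. Altogether $\dist(f,h)\le3\Delta+8t$, and the lemma follows.
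\end{proof}

\subsection{A supervised learner that looks for repairs}

We now prove \cref{thm:main}. Let $\Gc\supseteq\Hc$ have VC dimension $D$ and contain the outputs of $A$. Let $\Fc$ be the class of majorities of three members of $\Gc$, with repetitions allowed. It contains $\Hc$ and has VC dimension $O(D)$. Put $\eps=r/5$ and $\xi=\eps/290$, and note that $\xi\le\delta/2$. Suppose that \eqref{eq:main} fails for a sufficiently large $C$. Then \cref{lem:dev}(ii) applies to $\Fc$.

Call $h\in\Hc$ \emph{undominated} if
\[
\hat R(h)-\hat R(f)\le2\xi\,\hat w(h,f)\qquad\text{for all }f\in\Fc.
\]
The supervised learner returns an undominated $\hat h$ if there is one, and an empirical risk minimizer over $\Hc$ otherwise. This rule does not depend on the distribution.

Fix $P\in\Pn$. On $\Omega$, the hypothesis $h^*$ is undominated, because it is a Bayes classifier and $|Z|\le\xi w\le2\xi\hat w$. So $\hat h$ is undominated, and
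\begin{equation}\label{eq:undom}
e_P(\hat h)\le e_P(f)+5\xi\,w(\hat h,f)\qquad\text{for all }f\in\Fc.
\end{equation}
By Markov's inequality, the output of $A$ has excess risk above $\eps$ with probability at most $5/\Gamma\le\Gamma^{-1/2}$. Apply \cref{lem:repair} to $\hat h$ with $\beta=\Gamma^{-1/2}$. With $t=\max\{s,e_P(\hat h)\}$, it gives $f\in\Fc$ such that $e_P(f)\le3\eps/2$ and $\dist(f,\hat h)\le804\,\delta(t/s)^2$. Therefore $w(\hat h,f)\le29t/s$. Since $\eps\le s$, \eqref{eq:undom} yields
\[
e_P(\hat h)\le\frac{3\eps}2+\frac{\eps t}{2s}\le\frac{3\eps}2+\frac12\max\{\eps,e_P(\hat h)\}.
\]
Thus $e_P(\hat h)\le3\eps$ on $\Omega$.

On every sample, $\hat R(\hat h)-\hat R(h^*)\le2\xi\sqrt{1+1/\delta}$, so $e_P(\hat h)\le3\xi/\sqrt\delta+W$. The event $\Omega^c$ therefore contributes at most $4\xi$ to the expectation. We obtain $L(\ell)\le3\eps+4\xi<r$, a contradiction.\qed

\section{Bounds for the examples}\label{app:examples}

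We use the following observation repeatedly. Let $Q$ be any distribution, and let $B\subseteq\X$ be chosen independently of the labeled sample. Put $T_B=\frac1\ell\sum_iY_i\one_B(X_i)$ and $t_B=\E[Y\one_B(X)]$. The risks of the two constant predictions on $B$ differ by $|t_B|$. If the sign of $T_B$ is the worse one, with ties broken in any way, then $|t_B|\le|T_B-t_B|$. Moreover,
\begin{equation}\label{eq:cell}
\E|T_B-t_B|\le\sqrt{Q_X(B)/\ell}.
\end{equation}

\subsection{Lower bounds}

\paragraph{\Cref{ex:safe}.} Let $n=\lceil10\sqrt\ell\rceil$, and draw $S$ and $b$ uniformly. Every point has mass at most $3/(2n^4)$, and every point of $S$ has mass at least $1/(2n^4)$. The mass of $S$ is $p_b=(2+b)/(2n+b)\le3/(2n)$. For $x\in\X_n$, let $M_{x,b}$ be the law of the labeled sample given $b$ and $x\in S$.

Generate the sample by first deciding which examples fall in $S$, then drawing their labels, and then drawing their locations. Compare this with the process in which locations are drawn without replacement and avoid $x$. The two can be coupled to agree unless $x,X_1,\dots,X_\ell$ contain a repetition, which has probability at most $3\ell^2/(2n^4)<0.001$.

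In the second process, symmetry makes the locations a uniform sequence of distinct points of $\X_n\setminus\{x\}$, independent of the labels. The labels are i.i.d.\ with mean $bp_b$. By Pinsker's inequality they are within total variation $p_b\sqrt{\ell/2}<0.11$ of fair coins. Hence $\tv(M_{x,1},M_{x,-1})\le1/2$.

Given $x\in S$, any supervised learner therefore mislabels $x$ with probability at least $1/4$. Since $x\in S$ has probability $1/n$, summing over $x$ gives $L(\ell)\ge1/(8n)\ge1/(88\sqrt\ell)$. The bound $L(\ell)\le1/\sqrt\ell$ is \eqref{eq:cell} with $B=\X$.

\paragraph{\Cref{ex:mis}.} Take an even $n\in[10\sqrt\ell,12\sqrt\ell]$ and draw $S$ and $b$ uniformly. Couple the sample, together with one test example, to the process in which all $\ell+1$ locations are drawn without replacement. The coupling fails with probability at most $3\ell^2/n^6\le1/(6n)$. In the second process the locations are independent of $b$ and of the labels, which are i.i.d.\ with mean $2b/n$. By Pinsker's inequality, the laws of the training labels for the two values of $b$ are within total variation $1/3$. So the prediction on the test point differs from $b$ with probability at least $1/3$. This gives $L(\ell)\ge2/(3n)-1/(6n)=1/(2n)$.

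\subsection{Upper bounds}

\paragraph{\Cref{ex:safe}.} Let $\X_n$ be the block of the first unlabeled point, and let $\hat P_X$ denote unlabeled frequencies. On $\X_n$, let $\hat\theta(x)$ be the element of $\{-1,0,1\}$ nearest to $2n^4\hat P_X(x)-2$. Elsewhere put $\hat\theta=0$. On each level set $B$ of $\hat\theta$, predict the sign of $T_B$. Break ties by $\hat\theta$ where it is nonzero, and arbitrarily otherwise. By \eqref{eq:cell} and the Cauchy--Schwarz inequality, this learner is $\sqrt{3/\ell}$-safe.

For $P\in\Pn$ we have $|2n^4P_X(x)-2-\theta(x)|\le3/(2n-1)\le1/5$ on $\X_n$. So $\hat\theta=\theta$ unless some frequency deviates from its mean by more than $1/(8n^4)$. By Chernoff's bound, this has probability at most $2n^4e^{-cu/n^4}$. If $\hat\theta=\theta$, the learner predicts $b$ on $S$ and has no excess risk. Its expected excess risk is thus at most
\[
\frac3{2n}\min\{1,\,2n^4e^{-cu/n^4}\}.
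\]
If $n^4\ge cu/(2\log u)$, this is $O((\log u/u)^{1/4})$. Otherwise it is at most $3n^3u^{-2}=O(1/u)$. This completes the proof of \cref{thm:safe}.\qed

\paragraph{\Cref{ex:mis}.} Let $u\ge2\ell$ be even. Let $\hat f(x)=1$ if $x\in\X_n$ has frequency above $n^{-6}$ in the first half of the unlabeled sample, and $\hat f(x)=-1$ otherwise. If $\hat f$ agrees with all labeled examples, return the constant that is the majority value of $\hat f$ on the second half. Otherwise return the majority label.

For any $Q$ we have $|\E Y-\E\hat f(X)|\le2R_Q(\hat f)$ and $R_Q(\hat f)(1-R_Q(\hat f))^\ell\le1/\ell$. So the expected excess risk is at most $2/\ell+\sqrt{2/u}+1/\sqrt\ell$, and the learner is safe.

For $P\in\Pn$, points of $S$ have mass at least $\frac32n^{-6}$ and the others at most $\frac56n^{-6}$. By Chernoff's bound, the learner returns $-b$ with probability at most $n^6e^{-cu/n^6}+e^{-cu/n^2}$, at a cost of $2/n$. As above, its expected excess risk is $O((\log u/u)^{1/6})$.

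A certifier computes $\hat f$ from the true marginal and abstains if $\hat f$ errs on one of $\lceil5/\eps\rceil$ labeled examples. Otherwise it returns the sign of $\E\hat f(X)$. If $R_Q(\hat f)\le\eps/2$, this constant has excess risk at most $\eps$. If not, the check passes with probability at most $e^{-5/2}<1/10$. On $\Pn$ it never abstains.

\section{Proof of \cref{thm:tight}}\label{app:tight}

\paragraph{The problem.} Let $q$ be a power of two with $256/\delta\le q<512/\delta$, and let $n=\lfloor(D-5)/2\rfloor\ge D/8$. Let $U$ be the uniform distribution on $\X_0=\mathbb F_q^n\times\mathbb F_q$. For each affine function $a:\mathbb F_q^n\to\mathbb F_q$, let $S_a\subseteq\X_0$ be its graph. Then $U(S_a)=1/q$, and $U(S_a\cap S_{a'})\le1/q^2$ for $a\ne a'$. Each point lies on $q^n$ of the $q^{n+1}$ graphs.

The domain consists of $\X_0$ and one marker point for each pair $(a,b)$ with $b\in\{-1,1\}$. The class $\Hc$ consists of the two constants. Put $\mu=5rq$. The distribution $P_{a,b}$ gives mass $1/(20\ell)$ to its own marker, is otherwise uniform on $\X_0$, and has $\theta=b\mu\one_{S_a}$. Let $\Pn$ be the set of these distributions. It is well-specified. Since $\delta\ge s\ge4/\sqrt\ell$, a small enough $c$ ensures
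\[
\mu\le1,\qquad\ell\mu^2/q^2\le1/20,\qquad\ell\mu^2/q\le\tfrac n2\log q.
\]

\paragraph{Supervised learners.} Draw $(a,b)$ uniformly and fix $x\in\X_0$. At first omit the markers, so that the marginal is $U$. Let $M_{x,b}$ be the law of the sample given $b$ and $x\in S_a$. Let $M_0$ be its law under marginal $U$ and fair labels. For given $a$ and $b$, the likelihood ratio of one example is $1+Y\theta(X)$. So, for independent uniform $a,a'$ whose graphs contain $x$,
\[
1+\chi^2(M_{x,b}\|M_0)=\E\bigl(1+\mu^2U(S_a\cap S_{a'})\bigr)^\ell\le e^{\ell\mu^2/q^2}+q^{-n}e^{\ell\mu^2/q}\le e^{1/20}+\tfrac1{16}.
\]
Hence $\tv(M_{x,b},M_0)\le\frac12\sqrt{\chi^2}\le1/5$. Restoring the markers changes each law by at most $1/20$ in total variation. The laws for $b=1$ and $b=-1$ are thus within $1/2$ of each other. Given $x\in S_a$, any supervised learner predicts $-b$ at $x$ with probability at least $1/4$. By \eqref{eq:excess},
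\[
L(\ell)\ge\frac{19}{20}\cdot\frac\mu q\cdot\frac14\ge r.
\]

\paragraph{The safe learner.} Split the unlabeled sample into two halves, each of size at least $\ell$. If the first half contains no marker, return the majority label. Otherwise let $(a,b)$ be its first marker, put $S=S_a$, and let $\hat p$ be the frequency of $S$ in the second half. Outside $S$, predict the sign of $T_{S^c}$. On $S$, predict $b$ unless both $bT_S<-s/2$ and $\hat p>s/2$, in which case predict $-b$.

The graphs have VC dimension at most $n+1$. Indeed, if $x_1,\dots,x_k$ are shattered, then the sets $\{a:x_1,\dots,x_j\in S_a\}$, $0\le j\le k$, form a strictly decreasing chain of nonempty affine spaces. Adding the complements gives dimension at most $2(n+1)+1$, and adding the two constants gives at most $2n+5\le D$. This bounds the output dimension.

Let $Q$ be arbitrary, and condition on the first half. Without a marker, the expected excess risk is at most $1/\sqrt\ell$. With a marker, compare the prediction on each of $S$ and $S^c$ with the better constant there. The loss on $S^c$ is at most $|T_{S^c}-t_{S^c}|$. Since $|t_S|\le Q_X(S)$, the loss on $S$ is at most $s/2+|T_S-t_S|+|\hat p-Q_X(S)|$. By \eqref{eq:cell}, the expected total is at most $s/2+\sqrt{2/\ell}+1/(2\sqrt\ell)\le s$.

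\paragraph{Its risk under the assumption.} Under $P_{a,b}$ every classifier has excess risk at most $\mu/q=5r$. The learner has none if it sees the marker and predicts $b$ on $S$. The probability of missing the marker tends to zero as $u\to\infty$. If $1/q\le s/4$, so does the probability that $\hat p>s/2$.

If $1/q>s/4$, then $s<\delta/64$, and the definition of $\delta$ gives $\ell s^2\ge(\delta/2)\log\Gamma$. The variables $bY_i\one_S(X_i)$ lie in $[-1,1]$, have nonnegative mean, and have variance at most $1/q$. Bernstein's inequality gives
\[
\Pr(bT_S<-s/2)\le\exp\Bigl(-\frac{\ell s^2}{8/q+8s/3}\Bigr)\le\exp\Bigl(-\frac{\ell s^2q}{19}\Bigr)\le\Gamma^{-6}.
\]
In both cases a large enough finite $u$, the same for all $(a,b)$, makes the failure probability at most $1/(5\Gamma)$. The expected excess risk on $\Pn$ is then at most $r/\Gamma$.\qed

\end{document}
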